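\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hT}{\hat{T}}
\newcommand{\E}{\mathbb{E}}

\title{Hoeffding Suffices: A Short Proof of the HierMUD Risk Bound for Multi-task Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task unsupervised domain adaptation lets several classifiers with a common feature map be moved to a domain that has no labels. The HierMUD framework of Liu, Xu, Berg\'es and Noh rests on a finite-sample bound for the target risk of such classifiers. However, the known route to this bound passes through Vapnik--Chervonenkis theory and a chain rule for Gaussian averages, which in turn depends on Talagrand's majorizing measure theorem.

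We give a proof that uses only the triangle inequality and one application of Hoeffding's inequality. Once the source sample is fixed, the worst predictor does not depend on the target sample, so it is enough to estimate one mean. The proof covers arbitrary hypothesis classes and gives a stronger conclusion. For $M$ tasks with $N$ points per task and domain, all five complexity terms of the original bound are replaced by $\sqrt{\log(1/\delta)/(2NM)}$. The single-task bound of the same paper follows from the same argument.
\end{abstract}

\section{Introduction}
Damage labels are available for few bridges, so a diagnostic model often has to be trained on one structure and used on another. \citet{liu} treat this as a multi-task unsupervised domain adaptation (UDA) problem. Their main theoretical result (their Theorem~2) bounds the task-averaged target risk of every predictor by empirical source risks, the risks of an ideal predictor, two empirical divergences, and five complexity terms. Their Theorem~1 is a single-task version with true source risks.

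Bounds of this kind descend from \citet{bendavid}, who first compare the true source and target risks and then pass to samples by Vapnik--Chervonenkis (VC) uniform convergence. For composite predictors, \citet[Theorem~4]{chuang} split the divergence into a classifier part and a feature-map part. Liu et al.\ use the mirror image of that split, and apply a VC estimate to each part. They obtain the multi-task theorem by combining the result with the bound of \citet{mpr}, without writing out the combination.

That last ingredient is deep. It comes from the Gaussian chain rule of \citet{maurer}, whose proof uses Gaussian concentration, generic chaining and the majorizing measure theorem. The alternative chain rule of \citet{tripuraneni} also needs Gaussian process theory, and it loses logarithmic factors. We know of no earlier elementary proof of the multi-task bound.

Any proof faces two challenges:
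\begin{itemize}
\item[1)] {\bf Uniformity:} The bound must hold for all predictors at once, although its risks and divergences are measured on samples.
\item[2)] {\bf A random reference:} In the multi-task theorem, the ideal predictor is itself selected using the source sample.
\end{itemize}
We meet both by conditioning on the source sample and never introducing the true source risk. The reference predictor is then fixed. What remains is to bound a supremum of expectations by the corresponding empirical supremum. In this direction, concentration at one near-maximizer is enough.

This one-sided principle is known in stochastic programming: see \citet{mak} for expectations and \citet[Proposition~1, inequality~(5)]{guigues} for tail bounds. The idea that a discrepancy between two samples can serve as a complexity penalty is that of \citet{bbl}, and it goes back to the ghost sample of \citet{vc}. Under distribution shift, \citet{rosenfeld} obtain a bound from Hoeffding's inequality alone, for one classifier on held-out data and under an assumption on a learned critic. We borrow the triangle-inequality decomposition from Chuang et al.\ and Liu et al. Our addition is to carry it out on the samples and then condition, which makes uniform convergence unnecessary.

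The contributions of this note are:
\begin{itemize}
\item[1)] A short, complete proof of both theorems of Liu et al., whose only outside input is Hoeffding's inequality.
\item[2)] Stronger forms of both theorems, with no VC or Lipschitz assumption and no complexity term.
\end{itemize}

Section~2 sets up the problem and recalls the original bounds. Section~3 states our bounds and deduces the original ones. Section~4 discusses the proof and its conventions, and Section~5 concludes. The Appendix contains the whole proof.

\section{The Multi-task Adaptation Problem and Its Known Bounds}
This section fixes the notation and records the two statements to be proved.

\subsection{Risks and divergences}
Let $\cW$ and $\cH$ be nonempty classes of maps
\[
\cX\xrightarrow{\ w\ }\cZ\xrightarrow{\ h_m\ }\cY,\qquad m=1,\dots,M.
\]
For $h=(h_1,\dots,h_M)\in\cH^M$ and $w\in\cW$, write $h\circ w=(h_1\circ w,\dots,h_M\circ w)$. Task $m$ has source and target input distributions $S_m$ and $T_m$. The $M$-tuples of source and target labeling functions are $f_S$ and $f_T$. We draw $N$ inputs from each $S_m$ and each $T_m$, all independently. The samples are $\bar X_S$ and $\bar X_T$, and their empirical distributions are $\hS_m$ and $\hT_m$. As usual, the maps, suprema and selections below are assumed measurable.

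For $P\in\{S,T,\hS,\hT\}$ and $M$-tuples $g,g'$ of maps $\cX\to\cY$, put
\[
\epsilon_P(g,g')=\frac1M\sum_{m=1}^M\Pr_{x\sim P_m}\big[g_m(x)\ne g'_m(x)\big].
\]
This is symmetric and satisfies the triangle inequality, because $\mathbb I[y\neq y']$ does.

Given a reference predictor $g^*=h^*\circ w^*$, let $\bar Z_S=w^*(\bar X_S)$ and $\bar Z_T=w^*(\bar X_T)$. The two empirical divergences are
\begin{align*}
d_{\cH\Delta\cH}(\bar Z_S,\bar Z_T)&=2\sup_{h,h'\in\cH^M}\big|\epsilon_{\hT}(h\circ w^*,h'\circ w^*)-\epsilon_{\hS}(h\circ w^*,h'\circ w^*)\big|,\\
d_{h,\cW\Delta\cW}(\bar X_S,\bar X_T)&=2\sup_{w,w'\in\cW}\big|\epsilon_{\hT}(h\circ w,h\circ w')-\epsilon_{\hS}(h\circ w,h\circ w')\big|.
\end{align*}
We collect the divergences and the source risks as
\begin{align*}
D&=\tfrac12d_{\cH\Delta\cH}(\bar Z_S,\bar Z_T)+\tfrac12\sup_{h\in\cH^M}d_{h,\cW\Delta\cW}(\bar X_S,\bar X_T),\\
R_P(h,w)&=\epsilon_P(h\circ w,f_S)+2\epsilon_P(h\circ w^*,f_S)+\epsilon_P(g^*,f_S),\qquad P\in\{S,\hS\}.
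\end{align*}

\subsection{The bounds of Liu et al.}
Liu et al.\ assume that $\cH$ and $\cW$ have VC dimensions $d_H$ and $d_W$. Put
\[
r(d)=\sqrt{\frac{2d\log(2N)+\log(2/\delta)}{N}}.
\]
Each of their bounds is asserted with probability at least $1-\delta$, simultaneously for all $h$ and $w$.

In their Theorem~1, $M=1$ and $g^*$ minimizes $\epsilon_S(\cdot,f_S)+\epsilon_T(\cdot,f_T)$. The bound is
\begin{equation}\label{eq:old1}
\epsilon_T(h\circ w,f_T)\le R_S(h,w)+\epsilon_T(g^*,f_T)+D+\mathcal O(r(d_H))+\mathcal O(r(d_W)),
\end{equation}
and their appendix gives $4$ for both implied constants.

In their Theorem~2, $M$ is arbitrary and $g^*$ minimizes $\epsilon_{\hS}(\cdot,f_S)+\epsilon_T(\cdot,f_T)$. The bound is
\begin{equation}\label{eq:old2}
\begin{aligned}
\epsilon_T(h\circ w,f_T)\le{}& R_{\hS}(h,w)+\epsilon_T(g^*,f_T)+D+\mathcal O(r(d_H))+\mathcal O(r(d_W))\\
&+c_1\frac{L\,\hat G(\cW(\bar X_S))}{NM}+c_2\frac{Q\sup_{w'\in\cW}\|w'(\bar X_S)\|}{N\sqrt M}+\frac{2\sqrt{2\pi}\,\hat G(\cH(\bar Z_S))}{NM}.
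\end{aligned}
\end{equation}
Here $c_1,c_2>0$ are universal constants and $L$ is a Lipschitz constant for $\cH$. The Gaussian average of a set $A$ is $\hat G(A)=\E_\gamma\sup_{a\in A}\langle\gamma,a\rangle$, with $\gamma$ standard normal. The quantity $Q$ is a supremum of Gaussian averages of difference quotients of $\cH$.

In both theorems, ties between minimizers are broken by a fixed rule. The original statements leave three notational conventions implicit. Section~4.2 explains why they have to be read as above.

\section{Risk Bounds without Complexity Terms}
We state the single-task bound first and the multi-task bound second. Neither depends on the other. In both, $\cH$ and $\cW$ are arbitrary and $\delta\in(0,1)$.

\subsection{A bound for one task}
\begin{theorem}\label{thm:one}
Let $M=1$ and fix any $(h^*,w^*)\in\cH\times\cW$. With probability at least $1-\delta$, all $h\in\cH$ and $w\in\cW$ satisfy
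\[
\epsilon_T(h\circ w,f_T)\le R_S(h,w)+\epsilon_T(g^*,f_T)+D+3\sqrt{\frac{\log(1/\delta)}{N}}.
\]
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The minimizer in \eqref{eq:old1} is not random, so it is an admissible reference. The last term above is at most $3r(d_H)$. Hence \eqref{eq:old1} follows, including its explicit constants.

\subsection{A bound for multiple tasks}
\begin{theorem}\label{thm:many}
Let $(h^*,w^*)\in\cH^M\times\cW$ be any function of the source sample. With probability at least $1-\delta$, all $h\in\cH^M$ and $w\in\cW$ satisfy
\[
\epsilon_T(h\circ w,f_T)\le R_{\hS}(h,w)+\epsilon_T(g^*,f_T)+D+\sqrt{\frac{\log(1/\delta)}{2NM}}.
\]
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Theorem~\ref{thm:many} implies \eqref{eq:old2}, by three observations:
\begin{itemize}
\item[1)] The minimizer in \eqref{eq:old2} is admissible. It depends on the source sample and on the target domain, but not on the target sample.
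\item[2)] The last term of Theorem~\ref{thm:many} is at most $r(d_H)$.
\item[3)] The second line of \eqref{eq:old2} is nonnegative, because $\hat G(A)\ge\E_\gamma\langle\gamma,a\rangle=0$ for any $a\in A$.
\end{itemize}

\subsection{Characterizing the new bounds}
\begin{itemize}
\item[1)] {\bf The divergence already pays for complexity.} Suppose that the source and target feature samples are disjoint and that $\cH$ realizes every binary labeling of them. Then $D\ge1$, even if $S=T$. In this way $D$ acts like the maximum discrepancy penalty of \citet{bbl}. We neither claim nor need that $D$ is close to its population value.

\item[2)] {\bf The remainder has the right order in $NM$.} Take $\cX=\cZ=\cY=\{0,1\}$, $\cW=\{\mathrm{id}\}$ and $\cH=\{0,\mathrm{id}\}$, with all labels $0$ and $g^*=0$. Let each $S_m$ be the point mass at $0$ and each $T_m$ be uniform. For $h=(\mathrm{id},\dots,\mathrm{id})$, the target risk is $1/2$ and all risks on the right vanish. Moreover, $D$ is the fraction of ones among $NM$ fair bits. By the central limit theorem, for fixed $\delta<1/2$ no deterministic remainder of size $o((NM)^{-1/2})$ is valid.
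\end{itemize}

\section{Discussion}
We now compare the two derivations and justify our reading of the original statements.

\subsection{Comparison with the earlier proof}
Table~\ref{tab:compare} lists what each derivation of \eqref{eq:old2} uses. The earlier one passes through the true source risks and true divergences, and must then estimate each of them uniformly. None of these quantities occurs in \eqref{eq:old2}, and our proof of it does not introduce them. In particular, we do not reprove the bound of \citet{mpr}, which applies when no second sample is available.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c}
\hline
Ingredient & Earlier route & This note\\
\hline
Triangle inequality through $h\circ w^*$ & \checkmark & \checkmark\\
Concentration for bounded independent variables & \checkmark & \checkmark\\
VC uniform convergence & \checkmark & \\
Symmetrization and contraction & \checkmark & \\
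Gaussian chain rule and majorizing measures & \checkmark & \\
Union bound over separate estimates & \checkmark & \\
\hline
\end{tabular}
\caption{Tools behind the multi-task bound, including those inside cited results.}
\label{tab:compare}
\end{table}

Our proof does use the standard assumption that the target sample is independent of the source sample. Independence between tasks matters less. If all tasks share the same $N$ target records, group the summands in the proof by record. Theorem~\ref{thm:many} then holds with $N$ in place of $NM$, which still implies \eqref{eq:old2}.

\subsection{Characterizing the conventions}
For each of the three conventions, the obvious alternative makes the original bound false. The examples use finite spaces and labels equal to $0$. All complexity terms in \eqref{eq:old1} and \eqref{eq:old2} therefore tend to $0$ as $N\to\infty$.
\begin{itemize}
\item[1)] {\bf Features are computed with $w^*$.} This is how they enter the appendix of Liu et al. To see that $w$ cannot be used instead, let $S$ and $T$ be uniform on $\{1,2\}$ and $\{3,4\}$. Let $\cW$ consist of
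\[
w^*(x)=(\mathbb I[x\ge3],\,0),\qquad w(x)=(\mathbb I[x\ge3],\,\mathbb I[x\text{ even}]),
\]
and let $\cH$ consist of the first coordinate $h$ and the second coordinate $h^*$. With features computed by $w$, the only nonempty disagreement sets in the two divergences are $\{2,3\}$ and $\{2,4\}$. Each has mass $1/2$ in both domains. The right-hand side thus tends to $0$, whereas $\epsilon_T(h\circ w,f_T)=1$.

\item[2)] {\bf Each task has its own classifier in the divergences.} Our divergences are at most the averages of the corresponding single-task quantities. So Theorem~\ref{thm:many} also holds with the average, the maximum or the soft maximum over tasks, which are the three forms Liu et al.\ consider. Pooling the tasks into one sample does not work. Take $\cX=\cZ=\{0,1\}$, $\cW=\{\mathrm{id}\}$ and all binary maps as $\cH$. Let $S_1=T_2$ be the point mass at $0$, and $S_2=T_1$ the point mass at $1$. The pooled samples coincide, yet $h_1(z)=z$, $h_2(z)=1-z$ has source risk $0$ and target risk $1$.

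\item[3)] {\bf The same predictor appears on both sides.} Liu et al.\ put hats on $h$ and $w$ inside empirical risks. These cannot denote a separate empirical minimizer. If they did, a class $\cH$ of the two constant maps would give a right-hand side tending to $0$, although the constant $1$ has target risk $1$.
\end{itemize}

\section{Conclusion and Future Work}
Both HierMUD risk bounds follow from an inequality that holds for every sample, together with concentration of a single sum. Their complexity terms can be removed, while the terms that motivate the training objective stay the same. The bounds involve the exact suprema in $D$, which adversarial training only approximates. Accounting for that optimization error is a natural next question.

\section*{Appendix}
We use Hoeffding's inequality \citep[Theorem~2]{hoeffding} in the following form. Suppose that $F$ is a constant plus a finite sum of independent random variables, which lie in intervals whose squared lengths add up to at most $V>0$. Then $\Pr[F\le\E F-t]\le e^{-2t^2/V}$ for all $t>0$.

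\begin{lemma}
Let $(F_\theta)$ be a nonempty family of such sums, all with the same $V$. Let $D$ be a random variable with $F_\theta\le D$ for every $\theta$. Then, with probability at least $1-\delta$,
\[
\sup_\theta\E F_\theta\le D+t,\qquad\text{where } t=\sqrt{\tfrac12V\log(1/\delta)}.
\]
\end{lemma}
\begin{proof}
The number $s=\sup_\theta\E F_\theta$ is not random. For $a<s$, choose one $\theta$ with $\E F_\theta>a$. Then
\[
\Pr[D+t<a]\le\Pr[F_\theta\le\E F_\theta-t]\le\delta.
\]
As $a\uparrow s$, the events on the left increase to $\{D+t<s\}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:many}]
Given $(h,w)$, write $g=h\circ w$ and $u=h\circ w^*$. For every realization of the samples,
\begin{align*}
\epsilon_{\hT}(g,g^*)&\le\epsilon_{\hT}(g,u)+\epsilon_{\hT}(u,g^*)\\
&\le\epsilon_{\hS}(g,u)+\epsilon_{\hS}(u,g^*)+D\\
&\le R_{\hS}(h,w)+D.
\end{align*}
The first step is the triangle inequality. The second is the definition of $D$, since $g,u$ share the classifier $h$ and $u,g^*$ share the feature map $w^*$. The third is the triangle inequality through $f_S$, applied to both terms. Thus
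\[
F_{h,w}:=\epsilon_{\hT}(h\circ w,g^*)-R_{\hS}(h,w)\le D\qquad\text{for all }h,w.
\]

\emph{Theorem~\ref{thm:one}.} Here $F_{h,w}$ is a sum of $N$ target terms in $[0,1/N]$ and $N$ source terms in $[-4/N,0]$, all independent. The lemma applies with $V=17/N$. Since $17/2<9$, with probability at least $1-\delta$,
\[
\sup_{h,w}\big[\epsilon_T(h\circ w,g^*)-R_S(h,w)\big]\le D+3\sqrt{\frac{\log(1/\delta)}{N}}.
\]

\emph{Theorem~\ref{thm:many}.} Condition on the source sample. This fixes $(h^*,w^*)$ and $R_{\hS}$, and leaves the law of the target sample unchanged. Now $F_{h,w}$ is a constant plus $NM$ independent terms in $[0,1/(NM)]$. The lemma with $V=1/(NM)$ gives
\[
\sup_{h,w}\big[\epsilon_T(h\circ w,g^*)-R_{\hS}(h,w)\big]\le D+\sqrt{\frac{\log(1/\delta)}{2NM}}
\]
with conditional probability at least $1-\delta$, and hence with probability at least $1-\delta$.

In both cases, the inequality $\epsilon_T(h\circ w,f_T)\le\epsilon_T(h\circ w,g^*)+\epsilon_T(g^*,f_T)$ finishes the proof.
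\end{proof}

\end{document}
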